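# Lower bounds for dual approximation in bin packing with splittable items and cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bin packing with splittable items, where a bin may hold parts of at most $k$ items. If an input fits into $m$ unit bins, the known dual approximation schemes pack it into $m$ bins of size $1+\varepsilon$, for any constant $\varepsilon>0$. We ask what can be done in polynomial time when $\varepsilon=m^{-a}$. The algorithm is now allowed to put more than $k$ parts into a bin, and we count the additional parts. A simple algorithm needs fewer than $m$ of them, even for $\varepsilon=0$.

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that $\Omega(m)$ additional parts are necessary for every fixed $k\ge2$ and $a>1$. For $1<a<2$, the best possible coefficient of $m$ tends to exactly $1/2$ as the constant $k$ grows. For large $a$ and sufficiently large fixed $k$, it is $1-\Theta(1/a)$.

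The corresponding upper bounds come from a randomized algorithm. For any fixed $k$, $a$ and $\eta>0$, it uses at most $\left(1-\frac1{\lfloor a\rfloor+1}+\eta\right)m$ additional parts.

## 1 Introduction

An input $I$ consists of $n$ items with positive rational sizes $s_i$, which may exceed 1. Items can be cut into parts, and the parts are placed into bins of size 1. The *cardinality constraint* requires every bin to hold parts of at most $k$ items, where $k\ge2$ is a constant. We write $\mathrm{OPT}(I)$ for the smallest possible number of bins, and $s(G)$ for the total size of a set $G$ of items.

The problem is due to Chung et al. [7]. Their bins are memories, their items are the demands of processors, and $k$ is the number of ports of a memory. It is strongly NP-hard for every fixed $k$ [7, 10]. Epstein, Levin and van Stee [9] gave two kinds of approximation schemes for it. One uses $(1+\varepsilon)\mathrm{OPT}(I)$ unit bins. The other, a *dual* scheme, uses $\mathrm{OPT}(I)$ bins of size $1+\varepsilon$. Dual schemes for non-constant $k$ were found by Jansen, Lassota and Maack [15] and by Jaykrishnan and Levin [16], whose scheme is an EPTAS.

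Strong NP-hardness rules out a dual scheme that is polynomial in $1/\varepsilon$, unless P = NP. It does not rule out such a scheme if a few memories may receive an additional port. This relaxation is powerful, since one additional port on *every* memory makes the problem easy even for $\varepsilon=0$ (Shachnai and Tamir [22]). We study how many additional ports are needed, using the following measure.

From now on, a *packing* must respect the bin size but need not respect the cardinality constraint. If bin $\ell$ holds parts of $p_\ell$ items, the *excess* of the packing is $\sum_\ell\max\{0,p_\ell-k\}$. When no bin holds more than $k+1$ parts, this is the number of bins that violate the constraint.

Let $a>0$ be a rational constant. An *$(a,\varphi)$-algorithm* is a randomized polynomial-time algorithm that receives $I$ and an integer $m\ge\mathrm{OPT}(I)$. With probability at least $2/3$, it must return a packing into $m$ bins of size $1+m^{-a}$ with excess at most $\varphi m$. We assume $m\le n$, since otherwise Lemma 1 gives excess zero. Let $\varphi_k(a)$ be the infimum of the values $\varphi$ for which such an algorithm exists. As $n\le km$, Lemma 1 also gives $\varphi_k(a)\le1$.

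Related questions have been studied for the number of splits when there is no cardinality constraint. Bismuth et al. [4] determine when a perfectly balanced partition with a given number of splits or split jobs can be found in polynomial time. Chen, Tao and Verschae [6] combine gap formulas with integer labels of nearly linear size to prove running time lower bounds for load balancing.

The work closest to ours is [1]. Starting from the construction of [6], it obtains, under the Exponential Time Hypothesis, a lower bound on the number of extra pieces needed to fill all bins exactly. Our claim that $\varphi_k(a)$ is positive for $a>1$ is in the same spirit. Our main contribution concerns the value of this constant and its dependence on $a$.

**Our results** Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $k\ge2$ there is a threshold at $a=1$: below it $\varphi_k(a)=0$, and above it $\varphi_k(a)$ is at least an absolute positive constant. We also prove the following bounds, where $o(1)$ refers to $k\to\infty$.

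| Range | Lower bound on $\varphi_k(a)$ | Upper bound on $\varphi_k(a)$ |
|---|---|---|
| $a<1$ | $0$ | $0$ |
| $1<a<2$ | $\frac12-o(1)$ | $\frac12$ |
| $a>16$ | $1-\frac{8}{a-8}-o(1)$ | $1-\frac1{a+1}$ |

Thus, for large $k$, an algorithm that is polynomial in $1/\varepsilon$ must add almost one port per memory. The lower bounds are proved in Section 2. The reductions are deterministic, so for deterministic algorithms it suffices to assume $\mathrm{P}\ne\mathrm{NP}$. The upper bounds are unconditional and are proved in Section 3.

## 2 Lower bounds

We begin with two facts that are used in both sections. The first is a form of the window argument of [22].

**Lemma 1** *Let $b\ge1$ be an integer and let $s(G)\le bc$. Then $G$ can be packed into $b$ bins of size $c$ with excess at most $\max\{0,|G|-(k-1)b-1\}$, in time polynomial in $b$ and the input length.*

**Proof** Scale so that $c=1$. Add items of size zero until the number $p$ of items is at least $(k-1)b+1$, and enlarge one item so that the total size is $b$. We show by induction on $b$ that there is a packing with $p+b-1$ parts, at least $k$ in each bin, where empty parts are allowed. Its excess is at most $p+b-1-kb$, as required. The case $b=1$ is clear.

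Let $b\ge2$ and $r=\lfloor p/b\rfloor$, so that $k-1\le r<p$. Sort the items by nondecreasing size. The first $r$ items have total size at most 1, and the last $r+1$ have total size at least 1. Among the windows of $r$ consecutive items that avoid the last item, take the last window of total size at most 1. Together with the next item, it has size at least 1. Fill one bin with the window and a part of the next item, using $r+1\ge k$ parts.

There remain $p-r$ items of total size $b-1$. We have $p-r\ge(k-1)(b-1)+1$. For $r=k-1$ this is immediate, and for $r\ge k$ it follows from $p-r\ge r(b-1)$. The induction hypothesis completes the packing. □

The *graph* of a packing has a node for each item and each bin, and joins an item to the bins that hold a part of it.

**Lemma 2** *The graph of a packing into $m$ bins with excess $x$ has at least $n-(k-1)m-x$ connected components.*

**Proof** It has $n+m$ nodes and at most $km+x$ edges. □

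Our reduction takes many copies of a hard instance and distinguishes them by integer labels. The labels must be small, since their magnitude determines how much the bins may be enlarged. They must also prevent a small component from gaining anything by mixing different copies.

### 2.1 The source problem

We use the hardness of bounded-degree Label Cover [2, 20, 11]. An instance is a bipartite graph, a set of labels, and a set of allowed label pairs for each edge. For every $\gamma>0$ there is a constant $R_0$ such that, with degrees and number of labels at most $R_0$, it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies at most a $\gamma$ fraction of them. We apply the conflict construction of [12].

**Lemma 3** *For every $\gamma>0$ there is an integer $R\ge2$ with the following property. Let $\mathcal F$ be an indexed family of sets of at most $R$ elements each, divided into $q$ classes of at most $R$ sets each. It is NP-hard to distinguish between two cases:*

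- *(Yes) There are $q$ pairwise disjoint sets, one from each class.*
- *(No) Every collection of pairwise disjoint sets from distinct classes has at most $\gamma q$ members.*

**Proof** Create a class for each edge, with a set for each allowed pair. Whenever two sets from distinct classes give different labels to a common vertex, create an element that belongs to these two sets only. Sets from distinct classes are then pairwise disjoint exactly when they are consistent with one labeling. We can take $R=2R_0^3$. □

### 2.2 Rigid labels

Positive integers $\tau_1,\dots,\tau_T$ are called *$(h,W)$-rigid* if every integer vector $w$ with $\sum_c|w_c|\le W$ and $\sum_cw_c\tau_c=0$ satisfies the following two conditions.

1. $\sum_cw_c=0$.
2. If at most $h$ entries of $w$ are negative, then $w=0$.

We obtain labels from nonnegative integer vectors $v_1,\dots,v_T$ whose first coordinate is 1. Suppose that their $i$th coordinates are at most $M_i$. Let $\tau_c$ be the number whose digits are the coordinates of $v_c$, in the mixed radix system with bases $WM_i+1$. Then
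$$1\le\tau_c\le\prod_i(WM_i+1).\tag{1}$$
If $\sum_c|w_c|\le W$, each coordinate of $\sum_cw_cv_c$ is smaller in absolute value than its base. By considering the least significant nonzero coordinate, we see that $\sum_cw_c\tau_c=0$ implies $\sum_cw_cv_c=0$. This gives the first condition, so only the second needs to be checked.

The case $h=1$ is Behrend's convexity argument [3].

**Lemma 4** *For every $\alpha>1$ there is a constant $C$ such that $(1,W)$-rigid labels $\tau_1,\dots,\tau_T\le CW^CT^\alpha$ can be computed in time polynomial in $T$ and $W$.*

**Proof** Fix an integer $\nu$ with $1+3/\nu\le\alpha$, and let $L=\lceil T^{1/\nu}\rceil$. Choose distinct points $z_c\in\{1,\dots,L\}^\nu$ and put $v_c=(1,z_c,\|z_c\|^2)$. By (1), the labels are $O(W^{\nu+2}L^{\nu+3})$.

Suppose that $\sum_cw_cv_c=0$ and that $w_c\ge0$ for all $c\ne c_0$. Then $\sum_cw_c\|z_c-z_{c_0}\|^2=0$. Hence $w_c=0$ for $c\ne c_0$, and then also $w_{c_0}=0$. □

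For general $h$ we need an exponent that is linear in $h$ and does not depend on the number of positive entries of $w$. The use of antidiagonals to force negative eigenvalues in the next proof comes from quantum information theory [8, 5].

**Lemma 5** *For every $h\ge2$ and $\alpha>8(h+1)$ there is a constant $C$ such that $(h,W)$-rigid labels $\tau_1,\dots,\tau_T\le CW^CT^\alpha$ can be computed in time polynomial in $T$ and $W$.*

**Proof** Fix an integer $\nu>h$ with $8(h+1)\nu/(\nu-h)\le\alpha$. Let $L$ be the least integer with $L^{\nu-h}\ge4T^2$. We first find points $z_1,\dots,z_T\in\{1,\dots,L\}^\nu$ such that
$$\text{for }1\le r\le h,\text{ any }2r\text{ of the points span a space of dimension greater than }r.\tag{2}$$

Choose the points independently and uniformly. If (2) fails, there is a sequence of $2r$ distinct indices whose last $r$ points lie in the span of the first $r$. A subspace of dimension at most $h$ contains at most $L^h$ grid points. The expected number of such sequences is therefore at most $\sum_{r\ge1}(T^2/L^{\nu-h})^r\le1/3$. The grid has size polynomial in $T$ and each event involves at most $2h$ points. Hence the method of conditional expectations finds suitable points in polynomial time.

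The vector $v_c$ consists of the coordinate 1 and the numbers
$$\sum_{i+i'=\ell}(ii')^\rho\,z_{c,i}\,z_{c,i'}\qquad(2\le\ell\le2\nu,\ \ 0\le\rho\le h).$$
There are at most $2\nu(h+1)$ of these numbers, and each is $O(L^2)$. Since $L=O(T^{2/(\nu-h)})$, the bound on the labels follows from (1).

Suppose that $\sum_cw_cv_c=0$ and that at most $h$ entries of $w$ are negative. Let $M=\sum_cw_cz_cz_c^{\top}$. The quadratic form of $M$ is nonnegative on the vectors orthogonal to all $z_c$ with $w_c<0$. Thus it is not negative definite on any subspace of dimension $h+1$.

We claim that $M=0$. Otherwise, let $\ell$ be the least value of $i+i'$ with $M_{ii'}\ne0$. We have $\sum_{i+i'=\ell}(ii')^\rho M_{ii'}=0$ for $\rho=0,\dots,h$. The matrix is symmetric, and the products $i(\ell-i)$ are distinct for $i\le\ell/2$. As Vandermonde matrices are nonsingular, $M_{i,\ell-i}\ne0$ for at least $h+2$ indices $i\le\ell/2$.

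Let $Y$ consist of $h+1$ such indices with $i<\ell/2$. By the choice of $\ell$, the principal submatrix on $Y\cup(\ell-Y)$ has the form
$$\begin{pmatrix}0&P\\P^{\top}&P'\end{pmatrix},\qquad P=(M_{i,\ell-i'})_{i,i'\in Y},$$
where $P$ is triangular with a nonzero diagonal. On a vector $(-\lambda Py,\,y)$ the form equals $-2\lambda\|Py\|^2+y^{\top}P'y$. For large $\lambda$ this is negative for all $y\ne0$. These vectors form a subspace of dimension $h+1$, a contradiction.

We conclude that $\sum_{w_c>0}w_cz_cz_c^{\top}=\sum_{w_c<0}|w_c|z_cz_c^{\top}$. The range of each side is the span of the points that occur in it. If $w\ne0$, this common span has some dimension $r$ with $1\le r\le h$. Taking $r$ points from each side contradicts (2). □

In the sequel we write $a_1=1$, and $a_h=8(h+1)$ for $h\ge2$.

### 2.3 Description of the reduction

Fix $k\ge2$, $h\ge1$, $a>\alpha>a_h$ and $0<\gamma\le1/12$. Take $R$, $\mathcal F$ and $q$ from Lemma 3, and define the constants
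$$b=\left\lceil\frac{R+1}{k-1}\right\rceil,\qquad K=(k-1)b,\qquad \mu=b+\frac{R^2}{k-1},\qquad t=\left\lceil\frac{K+1+R^2}{\gamma}\right\rceil .$$

**Padding** Give each set new elements of its own until it has exactly $R$ elements. Then, for each class, create $K-R\ge1$ new elements and add them to all sets of that class. One of them is called the *marker* of the class. Now every set has $K$ elements, exactly one of which is a marker. Sets of the same class intersect, and disjointness between classes is unchanged.

Let $U$ be the set of elements. So far $|U|+|\mathcal F|\le(K+R^2)q$. Add elements that belong to no set until $N=|U|+|\mathcal F|$ equals $(K+1+R^2)q$.

**Weights** Choose positive integers $\beta_u$, for $u\in U$, such that for every integer vector $y$,
$$\sum_u|y_u|\le tK\ \text{ and }\ \sum_uy_u\beta_u=0\quad\Longrightarrow\quad y=0.\tag{3}$$
When they are chosen one at a time, at most $tK(2N+1)^{tK}$ values are forbidden at each step. Thus a greedy choice gives numbers polynomial in $N$. Let $\beta(e)=\sum_{u\in e}\beta_u$ for $e\in\mathcal F$, and let $W=tK\max_u\beta_u$.

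Let $T$ be a multiple of $k-1$, specified below, and take $(h,W)$-rigid labels $\tau_1,\dots,\tau_T$ from Lemma 4 or 5. For each *copy* $c=1,\dots,T$ we create the following *regular* items:

- an *element item* $(u,c)$ of weight $\beta_u\tau_c$, for each $u\in U$;
- a *set item* $(e,c)$ of weight $-\beta(e)\tau_c$, for each $e\in\mathcal F$.

**Sizes** Let $\omega_{\max}$ be the largest absolute value of a weight, and put
$$Q=t(K+1)^3\omega_{\max},\qquad D=qT,\qquad m=\mu D.$$
A regular item of weight $\omega$ has size $\frac b{K+1}+\frac\omega Q>0$. We add one *large* item, whose size is chosen to make the total size exactly $m$. There are $(K+1+R^2)D$ regular items, so this size is at least
$$\frac{R^2D}{(k-1)(K+1)}-\frac{(K+2)R^2D}{(K+1)^3}>0,$$
where we used $(k-1)(K+2)\le K(K+2)<(K+1)^2$. All sizes are multiples of $1/Q$, the number $m$ is an integer, and
$$n-(k-1)m=D+1.\tag{4}$$

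Finally, $Q\le N^{O(1)}T^\alpha$ and $\alpha<a$. Hence some $T$ polynomial in $N$ satisfies $2\mu Q\le\gamma T^a$. We fix such a $T$, which makes the reduction polynomial. Since $m\ge T$,
$$2Q\,m^{1-a}\le\gamma D.\tag{5}$$

### 2.4 The structure of a packing

**Lemma 6** *In the Yes case, $\mathrm{OPT}(I)=m$.*

**Proof** For each of the $q$ disjoint sets $e$ and each copy $c$, group the item $(e,c)$ with the items $(u,c)$, $u\in e$. Each of these $D$ groups has $(k-1)b+1$ items and total weight zero, so its size is $b$.

Let $B=m-bD=R^2D/(k-1)$. There remain $R^2D+1=(k-1)B+1$ items, of total size $B$. By Lemma 1, each group fits into $b$ bins and the remaining items fit into $B$ bins, with no excess. As the total size is $m$, this is optimal. □

**Lemma 7** *In the No case, every packing into $m$ bins of size $1+m^{-a}$ has excess at least $\left(\frac h{h+1}-3\gamma\right)D$.*

**Proof** We bound the number of components of the graph. The *deviation* of a component is the total size of its items minus its number of bins. The deviations sum to zero, and the positive ones sum to at most $m^{1-a}$. A nonzero deviation has absolute value at least $1/Q$. By (5), at most $\gamma D$ components have nonzero deviation. These include all empty bins.

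One component contains the large item. By the choice of $t$, at most $\gamma D$ other components have more than $t$ items.

Let $Z$ be the item set of any remaining component. It is nonempty, it consists of at most $t$ regular items, and its size is an integer. If $\omega(Z)$ is its total weight, then $\omega(Z)/Q$ is a multiple of $1/(K+1)$ whose absolute value is at most $1/(K+1)^3$. Hence $\omega(Z)=0$. Put
$$w_c=\sum_{(u,c)\in Z}\beta_u-\sum_{(e,c)\in Z}\beta(e).$$
Then $\sum_c|w_c|\le W$ and $\sum_cw_c\tau_c=0$.

By rigidity, $\sum_cw_c=0$. By (3), for each $u$ the number of items $(u,\cdot)$ in $Z$ equals the number of items $(e,\cdot)$ in $Z$ with $u\in e$. Summing over the markers, we find that $Z$ has as many marker items as set items. There are $D$ marker items in all. Therefore at most $D/(h+1)$ of the remaining components contain more than $h$ set items.

Suppose that $Z$ contains at most $h$ set items. Then at most $h$ of the numbers $w_c$ are negative, so all of them are zero. Apply (3) to each copy separately. It shows that an element item $(u,c)$ lies in $Z$ exactly when $Z$ contains a set item $(e,c)$ with $u\in e$. As $Z$ is nonempty, it contains some $(e,c)$ together with all $(u,c)$, $u\in e$.

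For a fixed copy, the sets obtained in this way from different components are disjoint, and so they belong to distinct classes. There are at most $\gamma q$ of them. Hence there are at most $\gamma D$ components of this last kind.

Altogether the graph has at most $1+D/(h+1)+3\gamma D$ components. The claim follows from Lemma 2 and (4). □

**Theorem 1** *Given $I$ and $m$, it is NP-hard to distinguish the case $\mathrm{OPT}(I)=m$ from the case that every packing into $m$ bins of size $1+m^{-a}$ has excess at least $\varphi m$, in each of the following settings.*

1. *$k\ge2$ and $a>1$ are fixed, and $\varphi=\eta_0$ for an absolute constant $\eta_0>0$.*
2. *$\eta>0$, $h\ge1$, $a>a_h$ and $k\ge k_0(\eta)$ are fixed, and $\varphi=\frac h{h+1}-\eta>0$.*

**Proof** We use Lemmas 6 and 7, with $D=m/\mu$. For the first setting take $h=1$ and $\gamma=1/12$. Then $R$ is an absolute constant and $\mu\le R^2+R+1$, so $\eta_0=1/(4(R^2+R+1))$ is suitable.

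For the second setting take $\gamma=\min\{\eta/4,1/12\}$ and $k\ge1+R^2/\gamma$. Then $b=1$ and $\mu\le1+\gamma$. The excess in the No case is therefore at least $(\frac h{h+1}-4\gamma)m$. □

## 3 Upper bounds

Fix $k$, an integer $j>a$, and $\eta\le1/4$ such that $1/\eta$ is a positive integer. We may assume that $m$ is larger than any given constant. Otherwise $n\le km$ is bounded, and we can try every assignment of at most $k$ items to each bin, testing each assignment by a linear program.

The algorithm looks for sets of items that can take the place of $j$ components of an optimal packing. We will see that when $j>a$ there are so many of these sets that a linear program can be rounded with almost no loss. Spreading out a fractional packing before rounding it is an approach used by Haxell and Rödl [14] for dense graphs.

### 3.1 Rounding the input

Let $P=\lceil km^a\rceil$. Replace each size $s_i$ by $\lceil Ps_i\rceil$, and use bins of size $Q=P+k=O(m^a)$. The new input still fits into $m$ bins with no excess: scale a feasible packing by $P$ and add the increase of each item, which is below 1, to one of its parts. Conversely, a packing of the new input gives a packing of $I$ into bins of size $Q/P\le1+m^{-a}$, with no larger excess.

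From now on we work with the new, positive integer sizes. Let
$$d=n-(k-1)m\le m,\qquad F=mQ-s(I)\ge0.$$
An *$r$-block* is a set $G$ of items together with an integer $b$ such that
$$r\le b\le r/\eta,\qquad |G|=(k-1)b+r,\qquad s(G)\le bQ.$$
Its *waste* is $bQ-s(G)$. An $r$-block has at most $rp_0$ items, where $p_0=k/\eta$.

**Lemma 8** *There is a family of at least $d-\eta m$ and at most $m$ disjoint 1-blocks with total waste at most $F$.*

**Proof** Consider a packing into $m$ bins with no excess. A component with $p$ items and $b$ bins has between $p+b-1$ and $kb$ edges, so $p-(k-1)b\le1$. These integers sum to $d$, so at least $d$ of them equal 1. At most $\eta m$ of the corresponding components have more than $1/\eta$ bins. The others are 1-blocks, and their waste is part of the total free space $F$. □

**Lemma 9** *Given $M$ disjoint $j$-blocks with total waste at most $F$, we can find in polynomial time a packing into $m$ bins with excess at most $(1-1/j)m+\max\{0,d-jM\}$.*

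**Proof** Let $B$ be $m$ minus the sum of the values $b$ of the blocks. By the bound on the waste, the items outside the blocks have total size at most $BQ$. Thus $B\ge0$, which gives $jM\le m$. Moreover, $B\ge1$ if any such item exists. The number of these items is $(k-1)B+d-jM$. Apply Lemma 1 to them, and separately to each block. Each block contributes at most $j-1$ to the excess. □

### 3.2 An exchange lemma

The next lemma is related to Ruzsa's bound for equations of genus $j$ [21], and to its version for genus two with distinct variables [13]. For a function $f$ and a set $A$, we write $f(A)$ for the sum of $f$ over $A$.

**Lemma 10** *For all $p,j\ge1$ there is $\delta>0$ with the following property. Let $f_1,\dots,f_p:S\to\{1,\dots,\Lambda\}$, where $1\le\Lambda\le\delta|S|^j$. Then there are $j$-subsets $A,A_1,\dots,A_p$ of $S$ such that $A_1,\dots,A_p$ are pairwise disjoint and $f_i(A_i)=f_i(A)$ for all $i$.*

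**Proof** Call a $j$-set $A$ *$i$-rich* if there are $pj$ pairwise disjoint $j$-sets whose $f_i$-sum is $f_i(A)$. It suffices to find a set $A$ that is $i$-rich for all $i$. The sets $A_i$ can then be chosen in turn, since the earlier choices meet at most $(p-1)j$ of the candidates.

Suppose that for some value $v$ there are no $pj$ pairwise disjoint $j$-sets with $f_i$-sum $v$. We then let $X_{i,v}$ be the union of a maximal disjoint family of such sets. It has at most $pj^2$ elements and meets every $j$-set with $f_i$-sum $v$.

By Ramsey's theorem there is a constant $J$ with the following property. If the subsets of size at most $j$ of a $J$-set are colored with $2^p$ colors, then inside some $j$-set, subsets of equal size have equal colors.

Let $E$ be a large constant. For given $i$ and $1\le r\le j$, a *bundle* is a family of $E$ pairwise disjoint $r$-sets with the same $f_i$-sum. Fix a maximal collection of bundles in which no $r$-set occurs twice, and call the sets that occur in it *$i$-free*. By maximality, the $r$-sets that have a given sum and are not $i$-free are all met by one set of at most $rE$ elements.

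Call a $j$-set $A$ *bad* if, for some $i$, one of the following holds.

- (a) No nonempty subset of $A$ is $i$-free.
- (b) $A$ is not $i$-rich, and some $i$-free subset of $A$ meets $X_{i,f_i(A)}$.

Fix $i$. To specify a set of type (a), first choose its sum. Then one of its elements lies in a known set of size at most $jE$. Choosing this element determines the sum of the others, and we continue in the same way. Hence there are at most $j\Lambda(jE)^j$ sets of type (a).

For type (b), let $A'$ be the $i$-free subset in question, and let $r=|A'|$. There are at most $|S|^{j-r}$ choices for $A\setminus A'$, and at most $|S|^r/E$ choices for the bundle of $A'$. These choices determine $f_i(A)$. At most $pj^2$ members of the bundle meet $X_{i,f_i(A)}$. Summing over $r$, we get at most $pj^3|S|^j/E$ sets of type (b).

Choose $E$ large enough and then $\delta$ small enough. Then $|S|\ge J$, and the fraction of bad $j$-sets is below $1/\binom Jj$. Some $J$-subset of $S$ therefore contains no bad set. Color each of its subsets of size at most $j$ by the set of indices $i$ for which it is $i$-free. Let $A$ be the $j$-set given by the choice of $J$.

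Fix $i$. Since (a) fails, some nonempty subset of $A$ is $i$-free, and hence so are all subsets of $A$ of that size. Thus every element of $A$ lies in an $i$-free subset. If $A$ were not $i$-rich, it would meet $X_{i,f_i(A)}$, and (b) would hold. So $A$ is $i$-rich. □

### 3.3 The linear program

Let $\zeta>0$ be a constant. The following program has a variable $x_e\ge0$ for each $j$-block $e$, and $w_e$ denotes the waste of $e$. Its size is polynomial.
$$\begin{aligned}\max\quad& j\sum_ex_e\\ \text{s.t.}\quad&\sum_{e\ni i}x_e\le1&&\text{for every item }i,\\&\sum_{e\ni i,i'}x_e\le\zeta&&\text{for every pair of distinct items }i,i',\\&\sum_ew_ex_e\le F.\end{aligned}$$

**Lemma 11** *For every fixed $\zeta>0$ and sufficiently large $m$, the optimal value $V$ is at least $d-2\eta m$.*

**Proof** Suppose that $V<d-2\eta m$. By duality there are nonnegative numbers $y_i$, $z_{ii'}$ and $\lambda$ with $\sum y_i+\zeta\sum z_{ii'}+\lambda F=V$, such that every $j$-block $e$ satisfies
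$$\sum_{i\in e}y_i+\sum_{\{i,i'\}\subseteq e}z_{ii'}+\lambda w_e\ge j.\tag{6}$$

Give each 1-block $e$ of Lemma 8 the price $\pi_e=\sum_{i\in e}y_i+\lambda w_e$. The prices sum to at most $V$, so $\sum_e(1-\pi_e)>\eta m$. There are at most $m$ terms, each at most 1. Hence at least $\eta m/2$ blocks have price at most $1-\eta/2$. We keep only these blocks, and order the items of each one arbitrarily. All their items have $y_i\le1$.

Classify the blocks by their value $b$ and by the sequence of numbers $\lfloor4p_0y_i/\eta\rfloor$ along their items. The number of classes is constant, so some class has $\Omega(m)$ blocks. Let $p=(k-1)b+1$ be their common number of items.

Call a pair of items *heavy* if $z_{ii'}>\eta/(4jp_0^2)$. As $\zeta\sum z_{ii'}\le V<m$, there are $O(m)$ heavy pairs. By Turán's theorem, the class contains a set $S$ of $\Omega(m)$ blocks with no heavy pair between two different blocks.

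For $e\in S$, let $f_\ell(e)$ be the size of the $\ell$th item of $e$. These values are at most $Q/\eta$, which is $o(|S|^j)$ because $a<j$. Take $A,A_1,\dots,A_p$ from Lemma 10. Let $G$ consist of the $\ell$th items of the blocks in $A_\ell$, for $\ell=1,\dots,p$.

The set $G$ has $jp=(k-1)jb+j$ items, and its size is the total size of the blocks in $A$. Hence $G$, with the integer $jb$, is a $j$-block whose waste is the total waste of $A$. Its items come from distinct blocks of $S$, so it contains no heavy pair. The left side of (6) for this block is therefore at most
$$\sum_{e\in A}\pi_e+jp\cdot\frac{\eta}{4p_0}+\binom{jp}2\frac{\eta}{4jp_0^2}\ \le\ j\left(1-\frac\eta2+\frac\eta4+\frac\eta8\right)<j,$$
a contradiction. □

### 3.4 Description of the algorithm

We use the following edge coloring theorem [19, 17]. For all $p$ and $\theta>0$ there is $\zeta'>0$ such that the following holds for all sufficiently large $\Delta$. If a $p$-uniform hypergraph has degrees at most $\Delta$, and every two vertices lie in at most $\zeta'\Delta$ common edges, then its edges can be partitioned into at most $(1+\theta)\Delta$ matchings. For constant $\Delta$, such a partition can be found in randomized polynomial time [18]. Smaller edges can be padded with new vertices, so the theorem also applies to edges of size at most $p$.

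We take $p=jp_0+1$ and $\theta=\eta^2/6$, and set $\zeta=\zeta'/2$ in the linear program.

**Lemma 12** *Let $x$ be a feasible solution for which $X=\lfloor\sum_ex_e\rfloor$ is sufficiently large. In polynomial time and with probability at least $2/3$, we can find at least $(1-2\eta)X-1$ disjoint $j$-blocks with total waste at most $F$.*

**Proof** Scale $x$ down so that $\sum_ex_e=X$. Let $\Delta$ be a large constant such that $(1+\theta)\Delta$ and $(1+\theta)^2\Delta$ are integers. We form a hypergraph on the items and $X$ new vertices. For each block $e$ and each new vertex $v$, include the edge $e\cup\{v\}$ independently with probability $\Delta x_e/X$. Every vertex has expected degree at most $\Delta$. Since $X\ge1/\zeta$, every pair of vertices lies in at most $\zeta\Delta$ edges in expectation.

Delete all edges that contain a vertex of degree above $(1+\theta)\Delta$, or a pair that lies in more than $2\zeta\Delta$ edges. By Chebyshev's inequality, if $\Delta$ is large enough, an included edge is deleted with probability at most $\theta$. Partition the remaining edges into $(1+\theta)^2\Delta$ matchings, some possibly empty, and choose one of them uniformly at random.

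This gives a random family of disjoint blocks. Each block $e$ belongs to it with probability between $(1-3\theta)x_e$ and $x_e$. Because of the new vertices, the number $M$ of blocks is at most $X$. Markov's inequality, applied to $X-M$, shows that $M<(1-\eta)X$ with probability at most $3\theta/\eta=\eta/2$. The expected waste is at most $F$, so the waste exceeds $F/(1-\eta)$ with probability at most $1-\eta$.

With probability at least $\eta/2$, neither event occurs. In that case discard the $\lceil\eta M\rceil$ blocks of largest waste. The remaining waste is at most $F$, and at least $(1-\eta)^2X-1$ blocks are left. A constant number of repetitions gives the required success probability. □

The algorithm is summarized in Figure 1.

> 1. Round the sizes as in Section 3.1.
> 2. If $d\le3\eta m$, pack all items by Lemma 1 and go to Step 6.
> 3. Solve the linear program of Section 3.3.
> 4. Use Lemma 12 to obtain disjoint $j$-blocks.
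> 5. Pack the blocks and the remaining items by Lemma 9.
> 6. Restore the original sizes.
>
> Figure 1: The algorithm for bins of size $1+m^{-a}$.

**Theorem 2** *For every fixed $k\ge2$ and $a>0$, we have $\varphi_k(a)\le1-\frac1{\lfloor a\rfloor+1}$.*

**Proof** Let $j=\lfloor a\rfloor+1$. If Step 2 applies, the excess is at most $3\eta m$. Otherwise Lemma 11 gives $V\ge d-2\eta m\ge\eta m$, so $X=\lfloor V/j\rfloor$ is large. When Step 4 succeeds, the number $M$ of blocks satisfies
$$jM\ge(1-2\eta)(d-2\eta m)-2j\ge d-5\eta m$$
for large $m$. By Lemma 9, the excess is at most $(1-1/j+5\eta)m$. Since $\eta$ can be arbitrarily small, the theorem follows. □

The output of an $(a,\varphi)$-algorithm can be checked in polynomial time. Hence Theorem 1 bounds $\varphi_k(a)$ from below unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Using it with $h=1$ and with $h=\lceil a/8\rceil-2$, together with Theorem 2, we obtain the results stated in the introduction.

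**Theorem 3** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *For every $k\ge2$, we have $\varphi_k(a)=0$ if $a<1$, and $\varphi_k(a)\ge\eta_0$ if $a>1$.*
2. *For $1<a<2$, we have $\lim_{k\to\infty}\varphi_k(a)=\frac12$.*
3. *For $a>16$,*
$$1-\frac8{a-8}\le\liminf_{k\to\infty}\varphi_k(a)\le\limsup_{k\to\infty}\varphi_k(a)\le1-\frac1{a+1}.$$

## 4 Conclusions

We have studied how many additional ports a polynomial-time algorithm needs when the bins of a dual scheme are enlarged only by $m^{-a}$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a linear number becomes necessary as $a$ passes 1. For large fixed $k$, the answer is then about one port for every two memories, and it approaches one port per memory as $a$ grows.

Two gaps remain. For $a\ge2$ and large $k$, we have determined $1-\varphi_k(a)$ only up to a constant factor. Rigid labels with any exponent $\alpha>h$, in place of $\alpha>8(h+1)$, would make Theorem 2 tight as $k\to\infty$ for every non-integer $a$. We do not know whether such labels exist, even for $h=2$. It also remains open to find the exact value of $\varphi_k(a)$ for $a>1$ and a specific $k$, such as $k=2$.

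## References

[1] The approximation complexity of minimum-entropy and concave-cost couplings. arXiv:2612.12535, 2026.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332, 1946.

[4] S. Bismuth, V. Makarov, E. Segal-Halevi, and D. Shapira. Uniform machines scheduling with bounded splittable jobs. arXiv:2204.11753.

[5] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng. Uniqueness of quantum states compatible with given measurement results. *Physical Review A*, 88:012109, 2013.

[6] L. Chen, L. Tao, and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. In *Proc. of SODA*, 2022.

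[7] F. Chung, R. Graham, J. Mao, and G. Varghese. Parallelism versus memory allocation in pipelined router forwarding engines. *Theory of Computing Systems*, 39(6):829–849, 2006.

[8] T. Cubitt, A. Montanaro, and A. Winter. On the dimension of subspaces with bounded Schmidt rank. *Journal of Mathematical Physics*, 49:022107, 2008.

[9] L. Epstein, A. Levin, and R. van Stee. Approximation schemes for packing splittable items with cardinality constraints. *Algorithmica*, 62:102–129, 2012.

[10] L. Epstein and R. van Stee. Improved results for a memory allocation problem. In *Proc. of WADS*, pages 362–373, 2007.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[12] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

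[13] A. Girão, E. Hurley, F. Illingworth, and L. Michel. Abundance: asymmetric graph removal lemmas and integer solutions to linear equations. arXiv:2310.18202, 2023.

[14] P. E. Haxell and V. Rödl. Integer and fractional packings in dense graphs. *Combinatorica*, 21(1):13–38, 2001.

[15] K. Jansen, A. Lassota, and M. Maack. Approximation algorithms for scheduling with class constraints. arXiv:1909.11970, 2019.

[16] G. Jaykrishnan and A. Levin. EPTAS for the dual of splittable bin packing with cardinality constraint. arXiv:2204.04685, 2022.

[17] J. Kahn. Asymptotically good list-colorings. *Journal of Combinatorial Theory, Series A*, 73(1):1–59, 1996.

[18] M. Molloy and B. Reed. Near-optimal list colorings. *Random Structures & Algorithms*, 17(3–4):376–402, 2000.

[19] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 51(1):24–42, 1989.

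[20] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[21] I. Z. Ruzsa. Solving a linear equation in a set of integers I. *Acta Arithmetica*, 65(3):259–282, 1993.

[22] H. Shachnai and T. Tamir. On two class-constrained versions of the multiple knapsack problem. *Algorithmica*, 29(3):442–467, 2001.
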